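\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\MC}{\mathit{MC}}

\title{Facility Location Games Under a Prelocated Facility:\\ The Maximum-Cost Improvement Ratio Is Linear in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study where to build one new facility when another is already in place. Each of $n\ge2$ agents reports a private location and pays her distance to the nearer facility. Qin, Fang and Liu evaluate a strategy-proof mechanism by its \emph{improvement ratio}: the worst-case ratio of the largest possible decrease in the maximum cost to the expected decrease that the mechanism achieves. On the line, they obtain improvement ratio $3/2$ with a deterministic mechanism that is also a $2$-approximation.

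We show that no comparable guarantee exists in the plane. In Euclidean space of any dimension at least two, the best improvement ratio of a randomized strategy-proof mechanism lies between $(n+1)/2$ and $n+1$, and every deterministic one has infinite ratio. Moreover, a finite improvement ratio forces an infinite approximation ratio, for both the maximum cost and the social cost. The same impossibilities hold on a fixed infinite tree of maximum degree three, where the best randomized ratio lies between $n$ and $n+1$.

We also show that randomization gives a finite ratio in every proper metric space, and that the best deterministic ratio on the circle is $3/2$. On the half-line with $n\ge4$, the best randomized ratio lies between $12/11$ and $(3+\sqrt3)/4$.
\end{abstract}

\noindent\textbf{Keywords:} Facility location game, Prelocated facility, Improvement ratio, Lower bound, Algorithmic mechanism design

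\section{Introduction}

In a facility location game, a planner chooses a site from locations reported by self-interested agents. Since the work of Procaccia and Tennenholtz \cite{PT}, the usual aim has been a mechanism without payments that makes truthful reporting optimal (is strategy-proof) and has a small approximation ratio.

Often the planner already has a facility. A town that adds a second fire station wants to know how much the new station shortens the longest trip. An approximation ratio says little about this, since a $2$-approximation may not shorten it at all. Qin, Fang and Liu \cite{QFL} therefore introduced the improvement ratio, which compares the best possible decrease in cost with the decrease achieved. For the maximum cost on the line they found that the two measures agree: one deterministic mechanism is best possible for both, with approximation ratio $2$ and improvement ratio $3/2$.

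Towns and road networks are not lines. We ask how far this result extends, and consider two basic domains:
\begin{itemize}
\item Euclidean space: the agents and both facilities lie in $\R^k$, $k\ge2$.
\item Tree: they lie on a network without cycles.
\end{itemize}
In both domains the improvement ratio can grow linearly with the number of agents, even under randomization, and the two measures become incompatible.

The cause is a misreport that is unavailable on the line. Let one agent be very far from the old facility. An agent who is close to the old facility can pretend to be equally far away, in such a way that her true location is the midpoint of the two far reports. The maximum cost can then be reduced only by building near her true location. A truthful mechanism must offer her the same benefit when she does not lie. With agents at widely different distances from the old facility, it cannot do so for all of them at once.

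\subsection{Related Work}

The closest work is \cite{QFL}. It studies approximation ratios on the line and the circle, and improvement ratios on the line. For the randomized maximum-cost improvement ratio it gives a lower bound of $1.01$. Chan and Wang \cite{CW} earlier considered adding a shortcut towards a prelocated facility, and Qin et al.\ \cite{bridge} considered a bridge between regions with prelocated facilities. Those papers use approximation ratios. We know of no earlier bound on the improvement ratio outside the line. Chan et al.\ \cite{survey} survey the wider area.

Without a prelocated facility, a dictator is a $2$-approximation for the maximum cost in every metric space. Randomization gives $3/2$ on the line \cite{PT} and on the circle \cite{AFPT}. Alon et al.\ \cite{AFPT} proved a lower bound of $2-o(1)$ on trees. In $\R^k$, Gomes et al.\ \cite{GKSS} proved a lower bound of $1+\sqrt{k/(2k+2)}$ for large $n$, and Hastings and Ivkov \cite{HI} proved one that tends to $2$ as $k$ and $n$ grow. These bounds concern a ratio that never needs to exceed $2$, and they do not imply ours.

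Several of our tools have precedents. A misreport that makes the true location a midpoint appears in the lower bound of \cite{PT}. Alon et al.\ \cite{AFPT} mix a random dictator with the center of a tree, and Tang et al.\ \cite{TYZ} mix it with the centroid in Euclidean space. Nissim et al.\ \cite{NST} cancel small gains from lying by mixing in a mechanism that punishes lies. Lemma~\ref{lem:opt} is a version of the locality property of quasiconvex programs \cite{ABE}. The additional difficulty here is that an agent can fall back on the old facility, so the maximum cost is not convex and has many ties.

\subsection{Our Results}

Table~\ref{tab} lists our bounds, with LB and UB for lower and upper bound. The main results are the rows for Euclidean space and trees. In $\R^k$, $k\ge2$, and on the tree used for the lower bound, we also prove that no strategy-proof mechanism has both a finite improvement ratio and a finite approximation ratio. This holds for every $n\ge2$ and allows randomization.

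\begin{table}[h]
\centering
\caption{The maximum-cost improvement ratio for $n\ge2$. The bound $12/11$ needs $n\ge4$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Domain & Deterministic & Randomized LB & Randomized UB\\
\midrule
$\R^k$, every $k\ge2$ & $\infty$ & $(n+1)/2$ & $n+1$\\
Trees (worst case) & $\infty$ & $n$ & $n+1$\\
Proper metric spaces (worst case) & $\infty$ & $n$ & $(2n+1)2^n$\\
\midrule
Circle & $3/2$ & $12/11$ & $3/2$\\
Line & $3/2$ \cite{QFL} & $12/11$ & $3/2$ \cite{QFL}\\
Half-line & $3/2$ \cite{QFL} & $12/11$ & $(3+\sqrt3)/4$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Remarks.} The lower bounds do not assume anonymity, and all our mechanisms are anonymous. The linear lower bounds use profiles on which the best improvement is a very small fraction of the maximum cost. Section~\ref{sec:disc} gives a weaker bound that avoids such profiles. The half-line is the special setting of \cite{QFL}, for which an upper bound of $15/13$ is stated there. Section~\ref{sec:line} shows that the mechanism in question does not achieve it, so the table omits that bound.

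\section{Model}

Let $(X,d)$ be a proper metric space, that is, one whose closed balls are compact. The prelocated facility is at $o\in X$, and we write $|x|=d(x,o)$. In $\R^k$, $d$ is the Euclidean distance and $o$ is the origin. On a tree or a circle, $d$ is the shortest-path distance and every point of an edge belongs to $X$. All trees considered are proper.

A profile $\x=(x_1,\dots,x_n)$ lists the locations of $n\ge2$ agents. If the new facility is at $y$, an agent at $x$ has
\[
\cost(x,y)=\min\{|x|,d(x,y)\}.
\]
The maximum cost is $\MC(\x,y)=\max_i\cost(x_i,y)$, and the social cost is $\sum_i\cost(x_i,y)$.

A mechanism $f$ maps each profile to a random point $f(\x)\in X$. It is deterministic if that point is never random. It is \emph{strategy-proof} if
\[
\E\,\cost(x_i,f(\x))\le\E\,\cost(x_i,f(x_i',\x_{-i}))
\]
for all $\x$, $i$ and $x_i'$, where $\x_{-i}$ lists the locations of the other agents. Its \emph{approximation ratio} for an objective is the supremum over profiles of its expected objective value divided by the optimal value.

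The improvement made by $y$, and the best improvement, are
\[
I(\x,y)=\MC(\x,o)-\MC(\x,y)\ge0,\qquad I^*(\x)=\max_{y\in X}I(\x,y).
\]
Following \cite{QFL}, the \emph{improvement ratio} of $f$ is the least $\alpha\ge1$ such that
\begin{equation}\label{eq:def}
\E\,I(\x,f(\x))\ge I^*(\x)/\alpha
\end{equation}
for all $\x$. It is infinite if no such $\alpha$ exists. In this paper it always refers to the maximum cost.

\medskip\noindent\textbf{Notations.} The \emph{saving} of an agent at $x$ is $s(x,y)=|x|-\cost(x,y)$. The definitions and the triangle inequality give three facts.
\begin{itemize}
\item[(F1)] $|\cost(x,y)-\cost(x',y)|\le d(x,x')$.
\item[(F2)] $0\le s(x,y)\le\min\{|x|,|y|\}$, and $s(x,y)=0$ if $|y|\ge2|x|$.
\item[(F3)] If $|x_i|=\MC(\x,o)$, then $I(\x,y)\le s(x_i,y)$.
\end{itemize}

\section{Euclidean Space and Tree}

We first prove the lower bounds by one argument that serves both domains. We then give a mechanism with improvement ratio $n+1$.

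\subsection{Lower Bounds}

Let $M\ge2$ and $0<c\le1$. Call $\x$ an \emph{$(M,c)$-ladder} if $|x_j|=M^j$ for all $j$, and each agent $j<n$ has a report $x_j'$ for which $\x'=(x_j',\x_{-j})$ satisfies $I^*(\x')>0$ and
\begin{equation}\label{eq:force}
\frac{s(x_j,y)}{|x_j|}\ \ge\ c\cdot\frac{I(\x',y)}{I^*(\x')}\qquad\text{for all }y\in X.
\end{equation}
Thus any improvement on the false profile brings a proportional saving to the agent who lied.

\begin{lemma}\label{lem:ladder}
Fix $c$, and suppose that $X$ has an $(M,c)$-ladder for every integer $M\ge2$. Let $f$ be strategy-proof with finite improvement ratio $\alpha$. Then
\begin{enumerate}
\item[(a)] $\alpha\ge c(n-1)+1$;
\item[(b)] $f$ is not deterministic;
\item[(c)] $f$ has infinite approximation ratio for both the maximum cost and the social cost.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\x$ be an $(M,c)$-ladder and let $Y=f(\x)$. For $j<n$, strategy-proofness, \eqref{eq:force} and \eqref{eq:def} give
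\begin{equation}\label{eq:small}
\frac{\E\,s(x_j,Y)}{|x_j|}\ \ge\ \frac{\E\,s(x_j,f(\x'))}{|x_j|}\ \ge\ \frac c\alpha .
\end{equation}
A facility at $x_n$ has maximum cost at most $M^{n-1}$, so $I^*(\x)\ge M^n-M^{n-1}$. By (F3) and \eqref{eq:def},
\begin{equation}\label{eq:top}
\frac{\E\,s(x_n,Y)}{|x_n|}\ \ge\ \frac{1-1/M}{\alpha}.
\end{equation}

(a) We claim that every $y\in X$ satisfies
\[
\sum_{j=1}^n\frac{s(x_j,y)}{|x_j|}\le1+\frac2{M-1}.
\]
By (F2), the terms with $|y|\ge2M^j$ vanish. Let $j$ be the first remaining index, if there is one. Its term is at most $1$, and the term of each $l>j$ is at most $|y|/M^l<2M^{j-l}$. This proves the claim. Adding \eqref{eq:small} for all $j<n$ to \eqref{eq:top} now yields
\[
\frac{c(n-1)+1-1/M}{\alpha}\le1+\frac2{M-1}.
\]
Let $M\to\infty$.

(b) By \eqref{eq:small} for $j=1$ and (F2), the event $|Y|<2M$ has probability at least $c/\alpha$. On this event $s(x_n,Y)<2M$. If $f$ is deterministic, the event is certain. Then \eqref{eq:top} gives $\alpha\ge(M^n-M^{n-1})/(2M)\ge(M-1)/2$ for every $M$, a contradiction.

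(c) On the same event, agent $n$ has cost at least $M^n-2M$. A facility at $x_n$ has maximum cost and social cost at most $nM^{n-1}$. Both approximation ratios are therefore at least
\[
\frac c\alpha\cdot\frac{M^n-2M}{nM^{n-1}}\ \ge\ \frac{c(M-2)}{\alpha n}
\]
for every $M$.
\end{proof}

It remains to construct ladders. In Euclidean space we place the agents on the sphere that has the segment from $o$ to $x_n$ as a diameter.

\begin{lemma}\label{lem:euclid}
Let $\x$ be a profile in $\R^k$ with $|x_n|=L$ and $|x_i|\le L/\sqrt2$ for all $i<n$. Suppose that agent $j<n$ has $|x_j|=\rho>0$ and $\langle x_j,x_n\rangle=\rho^2$. Let $x_j'=2x_j-x_n$ and $\x'=(x_j',\x_{-j})$. Then $\MC(\x',o)=L$, $I^*(\x')\ge\rho^2/(2L)$, and \eqref{eq:force} holds with $c=1/2$.
\end{lemma}

\begin{proof}
We have $|x_j'|^2=4\rho^2-4\rho^2+L^2=L^2$, so $\MC(\x',o)=L$. The point $x_j$ is the midpoint of $x_n$ and $x_j'$, at distance $h=\sqrt{L^2-\rho^2}$ from each. Since $h\ge L/\sqrt2$, a facility at $x_j$ has maximum cost at most $h$ on $\x'$. Put $\varphi(u)=L-\sqrt{L^2-u}$. Then
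\[
I^*(\x')\ge L-h=\varphi(\rho^2)\ge\rho^2/(2L).
\]

Inequality \eqref{eq:force} is trivial if $I(\x',y)=0$. Otherwise the agents at $x_n$ and $x_j'$ both use the new facility. With $r=d(x_j,y)$, the parallelogram law gives
\[
\MC(\x',y)^2\ \ge\ \tfrac12\bigl(d(x_n,y)^2+d(x_j',y)^2\bigr)=h^2+r^2 .
\]
Hence $r<\rho$, $s(x_j,y)=\rho-r$, and $I(\x',y)\le\varphi(\rho^2-r^2)$. The function $\varphi$ is convex and $\varphi(0)=0$, so
\[
I(\x',y)\le\frac{\rho^2-r^2}{\rho^2}\,\varphi(\rho^2)\le\frac{2(\rho-r)}{\rho}\,I^*(\x').\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:euclid}
Let $X=\R^k$ with $k\ge2$. Every strategy-proof mechanism has improvement ratio at least $(n+1)/2$, and every deterministic one has infinite improvement ratio. A strategy-proof mechanism with finite improvement ratio has infinite approximation ratio for both the maximum cost and the social cost.
\end{theorem}

\begin{proof}
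Let $e_0,e_1$ be orthonormal, let $L=M^n$, and put
\[
x_j=\frac{M^{2j}}{L}\,e_0+M^j\sqrt{1-\frac{M^{2j}}{L^2}}\;e_1,\qquad j=1,\dots,n.
\]
Then $x_n=Le_0$, $|x_j|=M^j$ and $\langle x_j,x_n\rangle=|x_j|^2$. Also $|x_j|\le L/2$ for $j<n$. By Lemma~\ref{lem:euclid}, $\x$ is an $(M,1/2)$-ladder. Apply Lemma~\ref{lem:ladder}.
\end{proof}

The \emph{comb} is the tree formed by a half-line $[0,\infty)$, called the spine, with another half-line attached at each positive integer. The prelocated facility is at the end $0$ of the spine.

\begin{theorem}\label{thm:tree}
On the comb, all conclusions of Theorem~\ref{thm:euclid} hold with $n$ in place of $(n+1)/2$.
\end{theorem}

\begin{proof}
Place agent $j$ at the point $M^j$ of the spine, and let $L=M^n$. Fix $j<n$ and put $\rho=M^j$ and $h=L-\rho\ge L/2$. Let $x_j'$ be the point at distance $h$ from $x_j$ on the half-line attached there. Then $|x_j'|=L$. On $\x'=(x_j',\x_{-j})$, a facility at $x_j$ has maximum cost at most $h$. Hence $I^*(\x')\ge\rho$.

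Suppose that $I(\x',y)>0$, so that the agents at $x_n$ and $x_j'$ both use $y$. Removing $x_j$ separates these two points. The path from $y$ to at least one of them thus passes through $x_j$, and $\MC(\x',y)\ge h+d(x_j,y)$. It follows that
\[
I(\x',y)\le\rho-d(x_j,y)\le s(x_j,y).
\]
So $\x$ is an $(M,1)$-ladder, and Lemma~\ref{lem:ladder} applies.
\end{proof}

\subsection{Upper Bound}

Call $X$ \emph{strictly convex} if, for any two points $y\ne y'$, there are points $w$ arbitrarily close to $y$ such that
\begin{equation}\label{eq:convex}
d(x,w)<\max\{d(x,y),d(x,y')\}\qquad\text{for all }x\in X.
\end{equation}
Euclidean spaces and trees are strictly convex: any $w$ strictly between $y$ and $y'$ on the shortest path will do.

We select a particular optimal location for which a small lie gives only a small gain. To break ties, we also count the distance to the new facility of agents who do not use it. Define
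\[
\kappa(x,y)=\bigl(\cost(x,y),\,d(x,y)\bigr),\qquad K(\x,y)=\max_i\kappa(x_i,y),
\]
where pairs are compared lexicographically. For fixed $x$, the pair $\kappa(x,y)$ is a strictly increasing function of $d(x,y)$. The first coordinate of $K$ is $\MC$, so a minimizer of $K(\x,\cdot)$ minimizes the maximum cost.

\begin{lemma}\label{lem:opt}
If $X$ is strictly convex, $K(\x,\cdot)$ has a unique minimizer $y^*(\x)$. If $\cost(x_i,y^*(\x))<\MC(\x,y^*(\x))$, then $y^*(\x)$ also minimizes $K(\x_{-i},\cdot)$.
\end{lemma}

\begin{proof}
Let $(r,t)$ be a value taken by $K(\x,\cdot)$. Then $t\ge r$, and $|x_i|\ge r$ for some $i$. The set $\{y:\kappa(x_i,y)\le(r,t)\}$ is all of $X$ if $|x_i|<r$. It is the closed ball around $x_i$ of radius $t$ if $|x_i|=r$, and of radius $r$ if $|x_i|>r$. The sets $\{y:K(\x,y)\le(r,t)\}$ are therefore nonempty, compact and nested. A common point of all of them is a minimizer.

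If $y\ne y'$ were both minimizers, a point $w$ as in \eqref{eq:convex} would have $\kappa(x_i,w)<K(\x,y)$ for every $i$. This is impossible.

Finally, let $y=y^*(\x)$ and $\cost(x_i,y)<\MC(\x,y)$. Then $K(\x_{-i},y)=K(\x,y)$. Suppose that $K(\x_{-i},y')<K(\x,y)$ for some $y'$. Choose $w$ as in \eqref{eq:convex}, so close to $y$ that $\cost(x_i,w)<\MC(\x,y)$. Then $\kappa(x_j,w)<K(\x,y)$ for all $j\ne i$ by \eqref{eq:convex}, and for $j=i$ by the choice of $w$. This contradicts the minimality of $y$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $X$ be strictly convex and let $\x'=(x_i',\x_{-i})$. Then
\[
\cost(x_i,y^*(\x'))\ \ge\ \cost(x_i,y^*(\x))-d(x_i,x_i').
\]
\end{lemma}

\begin{proof}
Write $y=y^*(\x)$, $y'=y^*(\x')$ and $r=\MC(\x,y)\ge\cost(x_i,y)$. There is nothing to prove if $\cost(x_i,y')\ge r$, so assume $\cost(x_i,y')<r$. Since $r$ is the optimal maximum cost of $\x$, it follows that $\MC(\x_{-i},y')\ge r$.

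\textbf{Case 1} $\cost(x_i',y')=\MC(\x',y')$.

Then $\cost(x_i',y')\ge\MC(\x_{-i},y')\ge r$, and (F1) gives the claim.

\textbf{Case 2} $\cost(x_i',y')<\MC(\x',y')$.

By Lemma~\ref{lem:opt} applied to $\x'$, the point $y'$ minimizes $K(\x_{-i},\cdot)$. Since $\cost(x_i,y')<\MC(\x_{-i},y')$, we get
\[
K(\x,y')=K(\x_{-i},y')\le K(\x_{-i},y)\le K(\x,y).
\]
Uniqueness gives $y'=y$.
\end{proof}

\begin{mechanism}\label{mec:main}
Given $\x$, output each of the $n+1$ points $x_1,\dots,x_n,y^*(\x)$ with probability $1/(n+1)$.
\end{mechanism}

\begin{theorem}\label{thm:upper}
In every strictly convex proper metric space, including $\R^k$ and trees, Mechanism~\ref{mec:main} is strategy-proof and has improvement ratio at most $n+1$.
\end{theorem}

\begin{proof}
\textbf{Strategy-proofness.} Let agent $i$ report $x_i'$, and put $\delta=d(x_i,x_i')$. Only two of the $n+1$ equally likely outcomes change. When her own report is chosen, her cost rises from $0$ to $\min\{|x_i|,\delta\}$. When $y^*$ is chosen, her cost falls by at most $\delta$, by Lemma~\ref{lem:lip}. It also falls by at most $|x_i|$, since every cost lies in $[0,|x_i|]$. So she does not gain in expectation.

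\textbf{Improvement Ratio.} The outcome $y^*(\x)$ has improvement $I^*(\x)$, and the other outcomes have nonnegative improvement.
\end{proof}

\noindent\textbf{Tight Example.} In the plane, put one agent at $(2,1)$, one at $(-2,1)$, and the others at $o$. Of the $n+1$ outcomes, only $y^*=(0,1)$ reduces the maximum cost.

\subsection{Discussion}\label{sec:disc}

Each measure can be kept finite separately. Theorem~\ref{thm:upper} does this for the improvement ratio. For the approximation ratio, recall that the Proportional Mechanism of Lu et al.\ \cite{LSWZ} is a strategy-proof $4$-approximation for the social cost with two facilities in any metric space. Add dummy agents at $o$ and let their number tend to infinity. The limit is the rule that outputs $x_i$ with probability proportional to $|x_i|$, also used in \cite{CW,QFL}. In our model it is a strategy-proof $4$-approximation for the social cost, and hence a $4n$-approximation for the maximum cost.

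A planner might be willing to ignore profiles on which little can be improved. In high dimension, a polynomial lower bound remains.

\begin{theorem}\label{thm:eps}
Let $X=\R^k$ with $k\ge2$, and let $0<\epsilon\le1/4$. Suppose that a strategy-proof mechanism satisfies \eqref{eq:def} on all profiles with $I^*(\x)\ge\epsilon\,\MC(\x,o)$. Then $\alpha\ge\frac16\min\{n-1,\,k-1,\,1/\epsilon\}$.
\end{theorem}

\begin{proof}
Let $t=\min\{n-1,k-1\}$ and $\rho=\sqrt{2\epsilon}\le1/\sqrt2$, and let $e_0,\dots,e_t$ be orthonormal. Put $x_n=e_0$ and $x_j=\rho^2e_0+\rho\sqrt{1-\rho^2}\,e_j$ for $1\le j\le t$. Put any other agents at $o$. Lemma~\ref{lem:euclid} applies to each $j\le t$ with $L=1$, and gives $I^*(\x')\ge\epsilon$. As in \eqref{eq:small}, we obtain $\E\,s(x_j,f(\x))/\rho\ge1/(2\alpha)$.

Write $y=\lambda v$ with $v$ a unit vector. If $r=d(x_j,y)\le\rho$, then
\[
\frac{s(x_j,y)}\rho=1-\frac r\rho\le\frac{\rho^2-r^2}{\rho^2}=\frac{2\lambda\langle x_j,v\rangle-\lambda^2}{\rho^2}\le\langle x_j/\rho,v\rangle^2 .
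\]
If $r>\rho$, the saving is zero and the same bound holds. The unit vectors $x_j/\rho$ have pairwise inner products $2\epsilon$, so their Gram matrix has largest eigenvalue $1+2\epsilon(t-1)$. This eigenvalue bounds $\sum_{j\le t}\langle x_j/\rho,v\rangle^2$. Hence $t/(2\alpha)\le1+2\epsilon t$, and $\alpha\ge t/(2+4\epsilon t)\ge\frac16\min\{t,1/\epsilon\}$.
\end{proof}

\section{General Metric Space}

Lemma~\ref{lem:lip} relies on convexity. In this section we show that a finite ratio is possible without it. The agents' expected costs are fixed one at a time, in a way that always leaves some probability for an optimal location.

A \emph{lottery} is a finitely supported distribution on $X$. Write $\cost(x,\mu)$ for the expected cost under a lottery $\mu$. Let $\mathcal L_0$ be the set of all lotteries. For $i=1,\dots,n$, let $V_i$ be the average of the minimum and the maximum of $\cost(x_i,\mu)$ over $\mu\in\mathcal L_{i-1}$, and let
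\[
\mathcal L_i=\{\mu\in\mathcal L_{i-1}:\cost(x_i,\mu)=V_i\}.
\]
The extrema exist. Indeed, by (F2) every cost vector $(\cost(x_j,y))_j$ arises from some $y$ in a fixed compact ball around $o$, so these vectors have a compact convex hull.

\begin{lemma}\label{lem:deep}
For every $y\in X$, some $\mu\in\mathcal L_n$ gives $y$ probability at least $2^{-n}$.
\end{lemma}

\begin{proof}
Start with the point mass at $y$. Given $\mu\in\mathcal L_{i-1}$, suppose that $\cost(x_i,\mu)\le V_i$; the other case is symmetric. Mix $\mu$ with a lottery in $\mathcal L_{i-1}$ that maximizes the cost of agent $i$, so that her cost becomes $V_i$. Since $V_i$ is the midpoint of her range of costs, this can be done with weight at least $1/2$ on $\mu$. The mixture lies in $\mathcal L_i$. Repeat for $i=1,\dots,n$.
\end{proof}

\begin{mechanism}\label{mec:gen}
Number the agents in a uniformly random order. Choose $\mu\in\mathcal L_n$ that gives probability at least $2^{-n}$ to a minimizer of $\MC(\x,\cdot)$. Output a sample from $\mu$ with probability $1/(2n+1)$, and each $x_i$ with probability $2/(2n+1)$.
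\end{mechanism}

\begin{theorem}
In every proper metric space, Mechanism~\ref{mec:gen} is strategy-proof and has improvement ratio at most $(2n+1)2^n$.
\end{theorem}

\begin{proof}
The ratio follows from the choice of $\mu$. For strategy-proofness, fix the order. Let agent $i$ report $x_i'$ at distance $\delta$ from $x_i$, which leads to the value $V_i'$ and the lottery $\mu'$. The set $\mathcal L_{i-1}$ does not depend on her report. By (F1), $V_i'\ge V_i-\delta$, and so
\[
\cost(x_i,\mu')\ge\cost(x_i',\mu')-\delta=V_i'-\delta\ge\cost(x_i,\mu)-2\delta .
\]
She thus gains at most $\min\{|x_i|,2\delta\}$ with probability $1/(2n+1)$. She loses $\min\{|x_i|,\delta\}$ with probability $2/(2n+1)$, which is at least as much in expectation.
\end{proof}

\section{Line and Circle}

We return to the domains of \cite{QFL}, where the ratio is constant. Suppose that all agents lie in an interval $[0,\ell]$ starting at $o$. A facility outside $[0,2\ell]$ saves nobody anything and may be replaced by $o$. Lower bounds that use a bounded part of the half-line therefore hold on the line and, after scaling, on the circle.

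\subsection{Line}\label{sec:line}

\begin{theorem}
For $n\ge4$, every strategy-proof mechanism on the half-line, the line or the circle has improvement ratio at least $12/11$.
\end{theorem}

\begin{proof}
Let $f$ have improvement ratio $\alpha$. All agents beyond the first four stay at $o$. Consider $\x=(3,3,4,4)$, $\x'=(2,3,4,4)$ and $\x''=(3,3,4,5)$. The last two profiles have optimal maximum cost $1$, with $I^*(\x')=3$ and $I^*(\x'')=4$. We claim that for all $y\ge0$,
\[
\cost(3,y)\le2\bigl(\MC(\x',y)-1\bigr),\qquad \cost(4,y)\le\tfrac32\bigl(\MC(\x'',y)-1\bigr).
\]
For $y\le4$ we have $\MC(\x',y)=1+\cost(3,y)$. For $y>4$ we have $\MC(\x',y)\ge\max\{2,\cost(3,y)\}$. These give the first inequality. Similarly, $\MC(\x'',y)=1+\cost(4,y)$ for $y\le6$, and $\MC(\x'',y)\ge\max\{3,\cost(4,y)\}$ for $y>6$. These give the second.

By \eqref{eq:def}, the expected maximum cost on a profile exceeds the optimum by at most $(1-1/\alpha)I^*$. In $\x$, an agent at $3$ can bring about $\x'$ and an agent at $4$ can bring about $\x''$. Since $\cost(3,y)+\cost(4,y)\ge1$ for every $y$, strategy-proofness gives
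\[
1\le\E\,\cost(3,f(\x'))+\E\,\cost(4,f(\x''))\le\bigl(2\cdot3+\tfrac32\cdot4\bigr)(1-1/\alpha).
\]
Hence $\alpha\ge12/11$.
\end{proof}

On the half-line, Mechanism~3 of \cite{QFL} is stated to have improvement ratio $15/13$. On the profile $(0,3,6)$, however, it outputs $4$, $5$ and $6$ with probabilities $1/6$, $1/3$ and $1/2$. Its expected improvement is $7/2$, while $I^*=9/2$, so its ratio is at least $9/7$. The following mechanism does better than $9/7$.

\begin{mechanism}\label{mec:line}
Let $z=\sqrt3-1$ and $L=\max_ix_i$. Output $zL$ with probability $1/(1+z)$, and $L$ with probability $z/(1+z)$.
\end{mechanism}

\begin{theorem}
On the half-line, Mechanism~\ref{mec:line} is strategy-proof and has improvement ratio at most $(3+\sqrt3)/4<1.184$.
\end{theorem}

\begin{proof}
\textbf{Strategy-proofness.} The expected saving of an agent at $x$ is proportional to $F(L)=s(x,zL)+z\,s(x,L)$. This function is nondecreasing for $L\le x$. On $[x,2x]$ the second term has slope $-z$ and the first has slope at most $z$. For $L\ge2x$ both terms are nonincreasing, as $z\ge1/2$. Truthful reporting gives $L\ge x$, and the agent can lower $L$ only if $L=x$. So no lie increases $F$.

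\textbf{Improvement Ratio.} Scale so that $L=1$, and let $r$ be the optimal maximum cost. Every agent has $x_i\le r$ or $x_i\ge1-2r$. Since $z\ge2/3$, it follows that
\[
\MC(\x,1)\le\min\{2r,\tfrac12\},\qquad \MC(\x,z)\le\min\bigl\{\tfrac z2,\ \max\{1-z,\,z-1+2r\}\bigr\}.
\]
The expected improvement is $G/(1+z)$, where $G=1-\MC(\x,z)+z(1-\MC(\x,1))$.

If $r\le1-z$, then $G\ge z+z(1-2r)=2z(1-r)$. If $r>1-z$, then both $G\ge2(1-r)-z/2$ and $G\ge1$. Average these with weights $z$ and $1-z=z^2/2$ to get $G\ge2z(1-r)$ again. The ratio is thus at most $(1+z)/(2z)=(3+\sqrt3)/4$.
\end{proof}

\subsection{Circle}

Let the circle have length $2$. The point $o$ and its antipode divide it into closed half-circles $A$ and $B$. Let $a$ and $b$ be the largest values of $|x_i|$ on $A$ and on $B$, taken to be $0$ if there is no agent. The next rule follows Mechanism~4 of \cite{QFL}, whose improvement ratio was not studied there.

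\begin{mechanism}\label{mec:circle}
If $a\ge b$, output the point $y\in A$ with $|y|=\max\{a,\min\{2b,1\}\}$. Otherwise exchange the roles of $A$ and $B$.
\end{mechanism}

\begin{theorem}
On the circle, Mechanism~\ref{mec:circle} is strategy-proof and has improvement ratio $3/2$. No deterministic strategy-proof mechanism has a smaller ratio.
\end{theorem}

\begin{proof}
By symmetry assume $a\ge b$, and let $y$ be the output. Note that a facility on the opposite half-circle leaves an agent at $x$ a cost of at least $\min\{|x|,1-|x|\}$.

\textbf{Strategy-proofness.} An agent at $x\in A$ has cost at most $\min\{|x|,1-|x|\}$, so no outcome on $B$ helps her. If $y\ne x$, then $|y|>|x|$ is determined by the other reports, and every outcome on $A$ that she can cause is at least as far from $o$ as $y$.

An agent at $x\notin A$ can cause only outcomes on $A$, or outcomes on $B$ at distance at least $\min\{2a,1\}$ from $o$. If $b\le1/2$, all of these leave her cost at $|x|$. If $b>1/2$, all of them lie on $A$, and $y$ is the antipode, which is her best point of $A$.

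\textbf{Improvement Ratio.} Let $t=\MC(\x,y)\le a$; we may assume $t>0$. It suffices to find agents at points $u,v$ with $|u|,|v|\ge t$ and $d(u,v)\ge3t-a$. The optimal maximum cost is then at least $\min\{|u|,|v|,d(u,v)/2\}\ge(3t-a)/2$, so $I^*(\x)\le\frac32(a-t)$.

\textbf{Case 1} $b<t$.

An agent $u$ with cost $t$ lies on $A$, so $|y|\ge2t>2b$. Hence $|y|=a$ and there is an agent $v$ at $y$. We have $d(u,v)\ge t\ge3t-a$.

\textbf{Case 2} $b\ge t$.

Some agent $u$ has $t\le|u|\le1-t$. If $b\le1/2$, take the farthest agent on $B$. Otherwise $y$ is the antipode, and any agent with cost $t$ will do. Let $v$ be the farthest agent on the half-circle opposite to $u$, so that $t\le|v|\le a$. As $t\le1/2$,
\[
d(u,v)=\min\{|u|+|v|,\,2-|u|-|v|\}\ge\min\{2t,\,1+t-a\}\ge3t-a .
\]

\textbf{Lower Bound.} The argument of \cite{QFL} for the line uses only a bounded interval; we recall it. Keep all but two agents at $o$. A deterministic mechanism with ratio below $3/2$ must map each profile $(p,2p)$ into the open interval $(p,2p)$. Let $w$ be its output on $(1,2)$. By strategy-proofness it also outputs $w$ on $(1,w)$ and on $(w,2)$. If $w\ge4/3$, the agent at $1$ in $(1,w)$ gains by reporting $w/2$. If $w<4/3$, the agent at $2$ in $(w,2)$ gains by reporting $2w$.
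\end{proof}

\section{Conclusions and Open Problems}

The maximum-cost improvement ratio is constant on the line and the circle, but linear in $n$ in the plane and on the comb. We determined the best randomized ratio within a factor of two in every Euclidean space of dimension at least two, and within an additive one on the comb. In these spaces a finite improvement ratio requires randomization, and it rules out a finite approximation ratio.

Several questions remain. What is the leading constant in the plane, between $1/2$ and $1$? Is the ratio polynomial in $n$ in every proper metric space? What is the best ratio in the plane if the guarantee is required only when the maximum cost can be reduced by an $\epsilon$ fraction? Our Euclidean argument uses the curvature of spheres, and it does not settle the Manhattan plane. Finally, the exact randomized ratio is still unknown on the half-line, the line and the circle.

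\end{document}
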